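\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{\bf The Efficiency Bound for Matrix Exponential Spatial Models on Irregular Lattices with Unit-Specific Error Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under unknown heteroskedasticity, the best linear and quadratic moments of a spatial model involve $n$ unknown variances and are infeasible. We determine how precisely such a model can be estimated. We consider the matrix exponential model on an irregular lattice, with bounded regressors and summably decaying weights. The errors are independent, with mean zero, variances bounded below and bounded moments of order above four. Their distributions may otherwise vary across units in any way. Given local identification and a root-$n$ consistent initial estimator, one feasible GMM step attains the exact local asymptotic minimax bound. Its moments multiply each residual by nonlinear functions of neighboring residuals. The lower bound covers all estimators, provided that the limiting error distributions are absolutely continuous and satisfy the moment bound strictly. Linear and quadratic moments can miss the bound by an arbitrarily large factor, even with normal errors. With normal errors and nondegenerate regressors, the infeasible best GMM variance is attainable exactly when each variance is determined, in the limit, by the design and the other errors.
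\end{abstract}

\section{Introduction and motivation}

Spatial regression models describe outcomes that interact through a weights matrix. The leading examples are the spatial autoregressive (SAR) model and the matrix exponential spatial specification (MESS) of LeSage and Pace (2007). Spatial units differ greatly in size and composition. Both models are therefore commonly estimated under unknown heteroskedasticity: the errors are independent with mean zero, and each has its own unknown distribution.

Consistent estimation in this setting is well understood. Kelejian and Prucha (2010) and Lin and Lee (2010) give generalized method of moments (GMM) estimators for SAR models, and Liu and Yang (2015) adjust the Gaussian score. For the MESS, Debarsy et al.\ (2015) give a robust GMM estimator and Yang et al.\ (2023) give an M-estimator. To first order, all of these rest on linear forms in the errors and on quadratic forms with zero diagonals.

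Much less is known about efficiency. As Yang et al.\ (2023, Section 5.2) note, the best moments of this kind require the individual variances. Jin et al.\ (2024) optimize within the class of linear and quadratic moments. Gupta et al.\ (2026) make the best moments feasible in long panels, with variances that depend only on the unit or only on the period. The adaptive estimators of Robinson (2010) and Lee and Robinson (2020) require identically distributed errors. For a single cross-section with unknown heteroskedasticity, we know of no sharp lower bound over all estimators, and of no estimator known to be efficient.

In this paper, we provide both for units on an irregular lattice with summably decaying weights. Precision turns out to depend on the error distributions through their \emph{profile}, which records how often each local pattern of weights, regressors and distributions occurs. Every sequence of models has a profile along a subsequence, so we need no smoothness, stationarity or mixing of the variances. Theorem~\ref{thm1} shows that one GMM step from a root-$n$ consistent estimator achieves a covariance matrix $\cB$ determined by the profile. Theorem~\ref{thm2}, our main result, shows that no estimator does better uniformly over the models with that profile, even if the profile is known. It requires local identification and absolutely continuous limiting error distributions that lie strictly inside the moment bound. Thus the restrictions $\E(v_i\mid v_j,\,j\ne i)=0$ on the errors contain all the first-order information in the model.

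We then evaluate the bound. When the error distributions have no spatial pattern beyond that explained by the design, it has a closed form, which shows that linear and quadratic moments can be arbitrarily inefficient (Theorem~\ref{thm3}). For normal errors with any pattern of variances, we determine when the infeasible best GMM variance can be reached (Theorem~\ref{thm4}).

Several ideas come from earlier work. Chamberlain (1987) proved that GMM exhausts conditional moment restrictions in random samples, and Hansen (1985) derived bounds within classes of GMM estimators for time series. Adding moments to gain efficiency goes back to Cragg (1983) and Newey (1988), and we regularize the weighting matrix in the spirit of Carrasco and Florens (2000). Kuersteiner and Prucha (2020) use mean independence across units to justify linear and quadratic moments. Products of one error with a nonlinear function of another appear in source separation (Amari and Cardoso, 1997). Bickel and Klaassen (1986), Pfanzagl (1993) and Strasser (1996) study the replacement of incidental parameters by draws from their empirical distribution. Weissman et al.\ (2005) judge a denoiser by the window frequencies of a deterministic sequence. The new difficulty here is that the units interact through a fixed network. They are not exchangeable, and the arrangement of the incidental parameters itself carries information.

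Section~\ref{sec2} specifies the model. Section~\ref{sec3} introduces the estimator, and Section~\ref{sec4} gives the lower bound. Section~\ref{sec5} compares the bound with existing approaches, and Section~\ref{sec6} concludes. The proofs are in the appendix.

\section{Model specification}\label{sec2}

The MESS(1,1) model is
\begin{equation}\label{model}
e^{\lambda W}Y=X\beta+U,\qquad e^{\rho M}U=V,
\end{equation}
where $X$ is a non-stochastic $n\times k$ matrix, $W=(w_{ij})$ and $M=(m_{ij})$ are non-stochastic weights matrices with zero diagonals, and $V=(v_i)$ is the vector of errors. Let $\gamma=(\beta',\lambda,\rho)'$ and $V(\gamma)=e^{\rho M}(e^{\lambda W}Y-X\beta)$. Differentiation gives
\begin{equation}\label{deriv}
\frac{\partial v_i(\gamma)}{\partial\gamma}=z_i+\sum_j a_{ij}v_j(\gamma),\qquad z_i,\,a_{ij}\in\R^{k+2}.
\end{equation}
For a direction $h=(h_\beta',h_\lambda,h_\rho)'$, the matrix $A^h=(h'a_{ij})$ and the vector $z^h=(h'z_i)$ are
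\[
A^h=h_\lambda e^{\rho M}We^{-\rho M}+h_\rho M,\qquad z^h=e^{\rho M}(h_\lambda WX\beta-Xh_\beta).
\]

\begin{assumption}\label{a1}
The units form a known set $D_n\subset\Z^q$ of size $n$, with $q$ fixed. The entries of $X$ are uniformly bounded, and $|w_{ij}|+|m_{ij}|\le\bar w(i-j)$ for a fixed summable function $\bar w$ on $\Z^q$.
\end{assumption}

\begin{assumption}\label{a2}
The errors are independent and $v_i\sim F_i\in\cF$. Here $\cF$ is the set of all distributions with mean zero, variance at least $\underline\sigma^2$ and $\int|x|^{4+\varrho}dF\le\kappa$, for fixed positive $\underline\sigma,\varrho,\kappa$.
\end{assumption}

Assumption~\ref{a1} is an increasing domain condition as in Jenish and Prucha (2009). The set $D_n$ is arbitrary, so any locations separated by a minimum distance are covered after rescaling and rounding. Bounded weights on a network with uniformly polynomial growth are also covered, since such a network embeds in a lattice of fixed dimension with edges of bounded length (Krauthgamer and Lee, 2007). The assumption is stronger than bounded row and column sums. Assumption~\ref{a2} is a uniform version of Assumption 2 of Yang et al.\ (2023). The array $F=(F_i)_{i\in D_n}$ may change with $n$. We write $\sigma_i^2$ for the variance of $F_i$, and $|j|$ for the maximum norm of $j\in\Z^q$.

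We now define the profile. Let $\cD$ be the set of designs $d=(D,W,M,X)$ with $0\in D\subset\Z^q$ that satisfy the bounds in Assumption~\ref{a1}. Entries at sites outside $D$ are zero, and at such sites we set $v_j=0$ and $F_j=\delta_0$, the point mass at zero. We give $\cD$ the topology of entrywise convergence and $\cF$ the weak topology. Both are compact and metrizable. Let $d_{ni}\in\cD$ be the sample design translated so that unit $i$ is at the origin, and put
\[
L_n(F)=\frac1n\sum_{i\in D_n}\delta_{(d_{ni},\,(F_{i+j})_{j\in\Z^q})}.
\]
This is the distribution of the model as seen from a randomly chosen unit. A \emph{profile} is a weak limit $L$ of $L_n(F_n)$ for some sequence of arrays $F_n$. By compactness, a limit always exists along a subsequence, and our results apply along any such subsequence.

From now on we fix the sequence of designs, a profile $L$ and a parameter $\gamma_0$. Define
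\[
\cS=\bigl\{(\gamma_n,F_n)_n:\ \gamma_n\to\gamma_0,\ F_n\in\cF^{D_n},\ L_n(F_n)\to L\bigr\}.
\]
In population quantities, $\E$ refers to drawing $(d,(F_j))$ from $L$ and then drawing $v_j\sim F_j$ independently, with $z_i$ and $a_{ij}$ evaluated at $(\gamma_0,d)$. For a nonnegative function $\phi$ of $(d,(F_j),v)$, let $\phi_j$ be its value after the origin is moved to $j\in D$. Then
\begin{equation}\label{shift}
\E[1\{j\in D\}\phi_j]=\E[1\{-j\in D\}\phi],
\end{equation}
because this identity holds for each $L_n$ and passes to weak limits.

\section{GMM estimation approach}\label{sec3}

\subsection{Moment functions}

An \emph{instrument of range $r$} is a finite sum $g(d,v)$ of terms $\chi(d)\varphi(v)$. Here $\chi$ is continuous, and $\varphi$ is a function of $(v_j)_{0<|j|\le r}$ in $C_b^2$, that is, bounded with two bounded continuous derivatives. Since $g_i$ does not involve $v_i$, the moment $n^{-1}\sum_iv_ig_i$ has mean zero under every array. By \eqref{deriv}, the limits of its expected gradient and of its scaled covariances are
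\begin{align}
\Gamma(g)&=\E\Bigl[g\Bigl(z_0+\sum_{j\ne0}a_{0j}v_j\Bigr)+\sigma_0^2\sum_{j\ne0}a_{j0}\frac{\partial g}{\partial v_j}\Bigr],\label{Gam}\\
\Omega(g,\tilde g)&=\sum_{j}\E[v_0g\,v_j\tilde g_j].\label{Om}
\end{align}
The terms of \eqref{Om} with $|j|>r$ vanish. The form $\Omega$ is symmetric and nonnegative, being a limit of covariances. We define the information in direction $h$ by
\begin{equation}\label{info}
\cI(h)=\sup_g\{2h'\Gamma(g)-\Omega(g,g)\}\in[0,\infty],
\end{equation}
where the supremum is over instruments of all ranges.

For estimation we use a fixed dictionary $g^{(1)},g^{(2)},\dots$. It lists the functions $\chi(d)\cos(t'v)$ and $\chi(d)\sin(t'v)$, where $\chi$ is a monomial in the indicators $1\{j\in D\}$ and the entries of $W,M,X$, and $t$ is a finitely supported rational vector with $t_0=0$. We order the list so that $g^{(l)}$ has range at most $l$. We scale each function so that it and its first two $v$-derivatives are bounded by one. Let $\Gamma_K$ have rows $\Gamma(g^{(l)})'$ and let $\Omega_K$ have entries $\Omega(g^{(l)},g^{(l')})$, for $l,l'\le K$. Put
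\[
\cI_K=\Gamma_K'(\Omega_K+K^{-1}I)^{-1}\Gamma_K.
\]

\begin{assumption}\label{a3}
$\cI(h)>0$ for every $h\ne0$.
\end{assumption}

\begin{assumption}\label{a4}
An initial estimator $\tilde\gamma$ satisfies $\sqrt n(\tilde\gamma-\gamma_n)=O_p(1)$ along every sequence in $\cS$.
\end{assumption}

Assumption~\ref{a3} is a local identification condition. It says that some finite set of moments has a Jacobian of full rank. Both assumptions hold under the usual conditions for the M-estimator or the robust GMM estimator: the limiting moments vanish on a compact parameter set only at the interior point $\gamma_0$, and their Jacobian there has full rank. The population moments are continuous in the true parameter and in $L_n$, so the usual argument applies along every sequence in $\cS$.

By Lemma~\ref{l2}, $h'\cI_Kh$ increases to $\cI(h)$, and under Assumption~\ref{a3} the limit
\begin{equation}\label{bound}
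\cB=\lim_{K\to\infty}\cI_K^{-1}
\end{equation}
exists. When $\cI(h)$ is finite for all $h$, we identify $\cI$ with its matrix, and $\cB=\cI^{-1}$.

\subsection{Estimation and inference}

\begin{algorithm}[Efficient estimation of \eqref{model}]\label{alg}\leavevmode
\begin{enumerate}
\item Choose $K=K_n\to\infty$ with $\log K_n/\log n\to0$. Let $m_i(\gamma)\in\R^K$ have entries $v_i(\gamma)g_i^{(l)}$, with the instruments evaluated at $V(\gamma)$. Put $\bar m(\gamma)=n^{-1}\sum_im_i(\gamma)$.
\item Compute $\hat\Gamma=\partial\bar m(\tilde\gamma)/\partial\gamma'$ and $\hat\Omega=n^{-1}\sum_{|i-j|\le K}m_i(\tilde\gamma)m_j(\tilde\gamma)'$. Set
\[
\hat H=\bigl[\hat\Gamma'(\hat\Omega+K^{-1}I)^{-1}\hat\Gamma\bigr]^{-1}\hat\Gamma'(\hat\Omega+K^{-1}I)^{-1},
\]
or $\hat H=0$ if an inverse does not exist.
\item Return $\hat\gamma=\tilde\gamma-\hat H\bar m(\tilde\gamma)$ and $\hat S=\hat H\hat\Omega\hat H'$.
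\end{enumerate}
\end{algorithm}

The algorithm uses neither the profile nor any estimate of an individual variance.

\begin{thm}\label{thm1}
Under Assumptions~\ref{a1}--\ref{a4}, for every sequence in $\cS$ there is a bounded sequence of non-stochastic matrices $S_n$ such that
\begin{enumerate}
\item[(a)] $\hat S-S_n=o_p(1)$, and
\item[(b)] along every subsequence on which $S_n\to S$, we have $\sqrt n(\hat\gamma-\gamma_n)\xrightarrow{d}N(0,S)$ and $S\le\cB$.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{B1}.
\end{proof}

In particular, the $t$-ratio for $c'\hat\gamma$ with standard error $(c'\hat Sc/n)^{1/2}$ is asymptotically standard normal whenever $c'S_nc$ is bounded away from zero.

\section{The efficiency bound}\label{sec4}

The lower bound needs one further condition. It concerns only the limiting distribution of a single error.

\begin{assumption}\label{a5}
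There is $\kappa'<\kappa$ such that, $L$-almost surely, $F_0$ is absolutely continuous and $\int|x|^{4+\varrho}dF_0\le\kappa'$.
\end{assumption}

No differentiability of the densities is required. By a \emph{loss function} we mean a uniformly continuous $\ell:\R^{k+2}\to[0,1]$ whose sublevel sets are convex and symmetric about zero. An example is $\ell(x)=\min\{(c'x)^2,1\}$. Let $Z\sim N(0,I_{k+2})$.

\begin{thm}\label{thm2}
Under Assumptions~\ref{a1}--\ref{a3} and \ref{a5}, every sequence of estimators $T_n$ and every loss function satisfy
\begin{equation}\label{minimax}
\sup_{(\gamma_n,F_n)\in\cS}\ \limsup_{n\to\infty}\ \E_{\gamma_n,F_n}\,\ell\bigl(\sqrt n(T_n-\gamma_n)\bigr)\ \ge\ \E\,\ell(\cB^{1/2}Z).
\end{equation}
If Assumption~\ref{a4} also holds, the estimator of Algorithm~\ref{alg} gives equality for every loss function.
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{B2}.
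\end{proof}

The supremum keeps $W$, $M$ and $X$ fixed, and it runs only over arrays with exactly the profile $L$. The competitor $T_n$ may be designed with knowledge of $L$, and it need not be regular or of GMM type. Hence a single estimator is efficient at every profile for which the assumptions hold.

The proof cuts the domain into large cubes and resamples the error distributions among cubes with similar designs. This nearly preserves the profile, and it turns the incidental parameters into independent draws from finitely many mixture models. The central step, Lemma~\ref{l6}, shows that in each mixture model the nuisance directions fill the whole orthogonal complement of the functions $\sum_jv_j\varphi_j(v_{-j})$ among the mean-zero scores. Here $v_{-j}$ collects the coordinates other than $v_j$. The efficient score of a cube is therefore a limit of such functions. Averaging them over all positions of the cube produces one of our instruments, which bounds the information by $\cI$.

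The matrix exponentials enter the proofs only through Lemma~\ref{l1}. That lemma also holds for the MESS(1,0) and MESS(0,1) submodels. It holds for the SAR model with SAR disturbances when the weights vanish beyond a fixed distance, their absolute row sums are at most one, and both coefficients lie in $(-1,1)$. In that case the Neumann series converge uniformly, and the entries of the inverses decay geometrically. All four theorems carry over to these models, with $z_i$ and $a_{ij}$ defined by \eqref{deriv}.

\section{Comparison with linear and quadratic moments}\label{sec5}

Linear moments and quadratic moments with zero diagonals correspond to affine functions $g=c(d)+\sum_{j\ne0}c_j(d)v_j$. We take the coefficients to be continuous with $\sum_j\sup|c_j|<\infty$. By Lemma~\ref{l1}, this class contains the moments of the M-estimator and of the robust GMM estimator in Yang et al.\ (2023), evaluated at $\gamma_0$. Let $\cI_{LQ}$ be the supremum \eqref{info} over this class. It bounds the inverse asymptotic covariance matrix of every GMM estimator built from such moments. Truncating in $j$ and in $v_j$ shows that $\cI_{LQ}\le\cI$. Sums over $j$ below run over $D$.

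\subsection{Heteroskedasticity without a hidden spatial pattern}

\begin{thm}\label{thm3}
Let Assumptions~\ref{a1} and \ref{a2} hold. Suppose that under $L$ the $F_j$ are conditionally independent given $d$. Let $\bar F_j=\E(F_j\mid d)$ have variance $\bar\sigma_j^2$ and Fisher information for location $\bar I_j$, with $\bar I_0$ bounded. Then
\begin{equation}\label{closed}
\cI=\E\Bigl[\frac{z_0z_0'}{\bar\sigma_0^2}+\sum_{j\ne0}\bigl(\bar\sigma_0^2\bar I_j\,a_{j0}a_{j0}'+a_{j0}a_{0j}'\bigr)\Bigr]
\end{equation}
and
\[
\cI-\cI_{LQ}=\E\Bigl[\bar\sigma_0^2\sum_{j\ne0}\bigl(\bar I_j-\bar\sigma_j^{-2}\bigr)a_{j0}a_{j0}'\Bigr].
\]
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{B3}.
\end{proof}

Recall that $\bar I_j\ge\bar\sigma_j^{-2}$, with equality only if $\bar F_j$ is normal. A nondegenerate scale mixture of normal distributions is not normal. Variation in the variances that the design does not explain therefore carries information about the spatial parameters, and linear and quadratic moments discard it.

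The loss can be arbitrarily large. Consider the MESS(0,1) model with symmetric $M$, $\tr(M^2)/n\to\mu>0$ and a nonsingular limit of $X'X/n$. Let the errors be normal, with variances $1$ or $R$ assigned by independent fair coin tosses. The information is block diagonal in $(\beta,\rho)$. The best asymptotic variance for $\rho$ from linear and quadratic moments is $1/(2\mu)$, whereas the bound is $1/[(1+\bar\sigma^2\bar I)\mu]$ with $\bar\sigma^2=(1+R)/2$. Convexity of Fisher information gives $\bar I\le(1+1/R)/2$. The formula $\bar I=\sup_{\varphi\in C_c^1}\int(2\varphi'-\varphi^2)d\bar F$ gives $\liminf\bar I\ge1/2$ as $R\to\infty$. The ratio of the two variances is thus asymptotic to $R/8$.

\subsection{Normal errors with an arbitrary spatial pattern}

If the variances were known, the best linear and zero-diagonal quadratic moments would have information
\[
\cI_O=\E\Bigl[\frac{z_0z_0'}{\sigma_0^2}+\sum_{j\ne0}\Bigl(\frac{\sigma_0^2}{\sigma_j^2}a_{j0}a_{j0}'+a_{j0}a_{0j}'\Bigr)\Bigr].
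\]
This is the infeasible benchmark mentioned in the introduction. Let $\check\sigma_0^2=\E(\sigma_0^2\mid d,v_{-0})$ be the best prediction of a variance from the design and all the other errors.

\begin{thm}\label{thm4}
Let Assumptions~\ref{a1} and \ref{a2} hold, and let $F_0$ be normal $L$-almost surely. Then
\[
\cI(h)\le h'\cI_Oh-\E\bigl[(h'z_0)^2(\sigma_0^{-2}-\check\sigma_0^{-2})\bigr]\le h'\cI_Oh,
\]
and the first inequality is an equality when $h_\lambda=h_\rho=0$. If $z_0\ne0$ almost surely, then $\cI=\cI_O$ if and only if $\check\sigma_0=\sigma_0$ almost surely.
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{B4}.
\end{proof}

The condition $z_0\ne0$ holds when $X$ has an intercept and $M$ is row-normalized. The benchmark is then attained if, for example, the variances are an unknown continuous function of the regressors. It is not attainable if they contain a nondegenerate component drawn independently for each unit. Here normality describes the profile at which we evaluate the bound. The estimators must still allow for all the distributions in Assumption~\ref{a2}.

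\section{Conclusion and outlook}\label{sec6}

Efficient estimation under unknown heteroskedasticity does not require consistent estimates of the variances. Under Assumptions~\ref{a1}--\ref{a5}, the bound is \eqref{bound}, and it is attained by using nonlinear functions of neighboring residuals as instruments.

Some questions remain. Our lower bound uses the fact that a large cube has a small boundary, so it does not cover expander networks or dense weights. A researcher who knows that the errors are symmetric or normal faces a smaller model, whose bound may be lower. Finally, our results are asymptotic, and the dictionary was chosen for completeness. Choosing a few good instruments in a sample of moderate size needs separate study.

\appendix
\section*{Appendix}
\section{Useful Lemmas}

We write $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm of a real vector, and $C$ for a generic constant.

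\begin{lemma}\label{l1}
For $\gamma,\gamma_1$ in a compact set, $V(\gamma_1)=R(\gamma_1,\gamma)V(\gamma)+c(\gamma_1,\gamma)$, with $R$ invertible. There is a summable $\bar a$ such that $R_{ij}$ and its first two derivatives in $\gamma_1$ are bounded by $\bar a(i-j)$. The entries of $c$ and their first two derivatives are bounded. The first derivatives at $\gamma_1=\gamma$ are $a_{ij}$ and $z_i$, and these are continuous in $(\gamma,d)$.
\end{lemma}
\begin{proof}
We have $R=e^{\rho_1M}e^{(\lambda_1-\lambda)W}e^{-\rho M}$ and $c=e^{\rho_1M}(e^{(\lambda_1-\lambda)W}X\beta-X\beta_1)$. The entries of a product of $l$ factors $W$ or $M$ are bounded by the $l$-fold convolution of $\bar w$, whose sum is $(\sum_j\bar w(j))^l$. The exponential series and their derivatives therefore converge uniformly on $\cD$ and have a common summable envelope.
\end{proof}

\begin{lemma}\label{l2}
For every $h$, $h'\cI_Kh$ increases to $\cI(h)$. Under Assumption~\ref{a3}, the limit \eqref{bound} exists, and for every $u\in\R^{k+2}$ and every instrument $g$,
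\begin{equation}\label{CS}
|u'\cB^{1/2}\Gamma(g)|\le|u|\,\Omega(g,g)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
The identity
\begin{equation}\label{var}
h'\cI_Kh=\max_{c\in\R^K}\{2c'\Gamma_Kh-c'\Omega_Kc-|c|^2/K\}
\end{equation}
shows that $h'\cI_Kh$ increases to the supremum \eqref{info} over the span of the dictionary. Consider any term $\chi\varphi$. Polynomials approximate $\chi$ uniformly by the Stone--Weierstrass theorem. Cut $\varphi$ off smoothly outside a large cube, extend it periodically with period a large integer multiple of $2\pi$, and take Fej\'er means. This gives trigonometric polynomials with rational frequencies that converge to $\varphi$ boundedly and pointwise, together with their gradients. By dominated convergence, the span gives the full supremum.

The kernels of the $\cI_K$ decrease, and under Assumption~\ref{a3} their intersection is $\{0\}$. So $\cI_K^{-1}$ exists for large $K$ and decreases to a limit $\cB$. Since $\cB\le\cI_K^{-1}$, we have $\cB^{1/2}\cI_K\cB^{1/2}\le I$. Hence $\cI(\cB^{1/2}u)\le|u|^2$, and rescaling $g$ in \eqref{info} gives \eqref{CS}.
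\end{proof}

\begin{lemma}[Ross, 2011, Theorem 3.6]\label{l3}
Let $\xi_1,\dots,\xi_n$ have mean zero, finite fourth moments and a dependency graph with degrees below $\Delta$. Let $\sigma^2>0$ be the variance of their sum. The Wasserstein distance between $\sum_i\xi_i/\sigma$ and $N(0,1)$ is at most
\[
\Delta^2\sigma^{-3}\sum_i\E|\xi_i|^3+C\Delta^{3/2}\sigma^{-2}\Bigl(\sum_i\E\xi_i^4\Bigr)^{1/2},
\]
where $C$ is universal.
\end{lemma}

For $F\in\cF$ and $0<s\le1$, let $F^s$ be the distribution of $v+s\xi$, where $v\sim F$ and $\xi\sim N(0,1)$ are independent. Put $\varepsilon_s(F)=\E[\E(\xi\mid v+s\xi)^2]\le1$.

\begin{lemma}\label{l4}
The distribution $F^s$ has a positive smooth density $f$. Uniformly in $F\in\cF$, we have $\int(1+x^2)f'^2/f\le C_0/s^2$ and $f\ge c_s>0$ on $[-1,1]$. If $F$ is absolutely continuous, then $\varepsilon_s(F)\to0$ as $s\to0$.
\end{lemma}
\begin{proof}
The first bound follows from $(f'/f)(v+s\xi)=-\E(\xi\mid v+s\xi)/s$ and Jensen's inequality. The second follows from the tightness of $\cF$. If $F$ has a density, continuity of translation in $L^1$ shows that the law of $(\xi,v+s\xi)$ converges in total variation to that of the independent pair $(\xi,v)$. Thus $\E(\varphi(\xi)\mid v+s\xi)\to\E\varphi(\xi)$ in $L^2$ for bounded $\varphi$. Truncation extends this to $\varphi(\xi)=\xi$.
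\end{proof}

Let $\cF_s$ be the set of members of $\cF$ with a positive smooth density satisfying $\int(1+x^2)f'^2/f\le2C_0/s^2$.

\begin{lemma}\label{l5}
Let $V$ have independent coordinates with distributions in $\cF_s$. If $\|G\|_F\le1/2$, the total variation distance between the laws of $V$ and $(I+G)V+\mu$ is at most $Cs^{-1}(\|G\|_F+|\mu|)$. The constant does not depend on $s$ or on the dimension.
\end{lemma}
\begin{proof}
Let $p_t$ be the density of $(I+tG)V+t\mu$, for $0\le t\le1$. Put $\psi_i=-(f_i'/f_i)(v_i)$, $G_t=(I+tG)^{-1}G$ and $\mu_t=(I+tG)^{-1}\mu$. A change of variables gives
\[
\int|\partial_tp_t|=\E\Bigl|\sum_i\mu_{t,i}\psi_i+\sum_iG_{t,ii}(\psi_iv_i-1)+\sum_{i\ne j}G_{t,ij}\psi_iv_j\Bigr|.
\]
The variables $\psi_i$, $\psi_iv_i-1$ and $v_i$ have mean zero. In each sum, terms with different index sets are therefore orthogonal. So the right side is at most $Cs^{-1}(|\mu_t|+\|G_t\|_F)$. Since the spectral norm of $(I+tG)^{-1}$ is at most two, integrating over $t$ completes the proof.
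\end{proof}

Let $\cT$ be the space of functions $t(v)=\sum_{j=1}^mv_j\varphi_j(v_{-j})$ on $\R^m$ with all $\varphi_j\in C_b^2$.

\begin{lemma}\label{l6}
Let $p$ be the density of a mixture of product laws $F_1^s\otimes\dots\otimes F_m^s$ with $F_j\in\cF$. Suppose that $\int\nu^2/p<\infty$, $\int\nu=0$ and $\int t\nu=0$ for all $t\in\cT$. Then $\nu$ is a limit in $L^2(1/p)$ of functions with integral zero that are finite sums of products $\prod_j\zeta_j(v_j)$, where $\zeta_j\in C_c^\infty(\R)$ and $\int x\zeta_j(x)dx=0$.
\end{lemma}
\begin{proof}
Since $C_b^2$ determines finite signed measures, the orthogonality to $\cT$ gives
\begin{equation}\label{line}
\int v_j\,\nu(v)\,dv_j=0\quad\text{for almost all }v_{-j},\qquad j=1,\dots,m.
\end{equation}
We first make the support compact while keeping \eqref{line}. Let $\varkappa(x)=\frac32x1\{|x|\le1\}$, so that $\int x\varkappa(x)dx=1$. For $R\ge1$ and a fixed $j$, define
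\[
\nu_R(v)=1\{|v_j|\le R\}\nu(v)+\varkappa(v_j)\int_{|x|>R}x\,\nu(x,v_{-j})\,dx.
\]
This function satisfies \eqref{line} for the index $j$ by construction. It satisfies \eqref{line} for $l\ne j$ by Fubini's theorem, since $(\int|v_jv_l\nu|)^2\le\int v_j^2v_l^2p\int\nu^2/p<\infty$.

Let $p_{-j}$ be the marginal density of $v_{-j}$. Because $p$ mixes product laws, Lemma~\ref{l4} gives $p(v)\ge c_sp_{-j}(v_{-j})$ for $|v_j|\le1$. For the same reason, the bound on the variances gives $\int v_j^2p\,dv_j\le Cp_{-j}$. The Cauchy--Schwarz inequality now yields
\[
\int\frac{(\nu_R-\nu)^2}{p}\le\Bigl(1+\frac{C}{c_s}\Bigr)\int_{|v_j|>R}\frac{\nu^2}{p}\longrightarrow0\qquad(R\to\infty).
\]
The operation does not enlarge the support in the other coordinates. Applying it to each coordinate in turn, we approximate $\nu$ by a function that satisfies \eqref{line} and is supported in some cube $[-R,R]^m$.

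On this cube $p$ lies between two positive constants, so we may work in unweighted $L^2$. Let $H$ be the orthogonal complement of the function $x$ in $L^2[-R,R]$. By \eqref{line}, our function is fixed by the projection on $H$ in each coordinate, so it belongs to $H^{\otimes m}$. The set $H\cap C_c^\infty(-R,R)$ is dense in $H$, and this gives the finite sums. Their integrals tend to zero because integration is continuous on $L^2(1/p)$. We make the integrals exactly zero by subtracting multiples of a fixed product of even $C_c^\infty$ densities.
\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm1}}\label{B1}

We write $\tilde O$ and $\tilde O_p$ for orders that hold up to a fixed power of $K$. Every such power is $n^{o(1)}$. Let $\Gamma_{(n)}=\E\,\partial\bar m(\gamma_n)/\partial\gamma'$ and $\Omega_{(n)}=n\,\mathrm{Var}\,\bar m(\gamma_n)$. Define
\[
\cI_{(n)}=\Gamma_{(n)}'(\Omega_{(n)}+K^{-1}I)^{-1}\Gamma_{(n)},\qquad H_n=\cI_{(n)}^{-1}\Gamma_{(n)}'(\Omega_{(n)}+K^{-1}I)^{-1},
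\]
and $S_n=H_n\Omega_{(n)}H_n'$. Then $S_n\le\cI_{(n)}^{-1}$.

The entries of $\Gamma_{(n)}$ and $\Omega_{(n)}$ are \eqref{Gam} and \eqref{Om} evaluated at $(\gamma_n,L_n(F_n))$. By Lemma~\ref{l1} and the moment bound, these expressions are continuous in the parameter and the profile. For fixed $K_0$, restrict the maximum in \eqref{var} to the first $K_0$ coordinates. This gives $\cI_{(n)}\ge\cI_{K_0}+o(1)$. Hence $\cI_{(n)}^{-1}$ exists for large $n$ and is bounded, and $H_n=\tilde O(1)$. Letting $K_0\to\infty$ shows that every limit point of $S_n$ is at most $\cB$.

Put $B_i=1+\max_{|j-i|\le K}\sum_l\bar a(j-l)|v_l|$, so that $\E B_i^4=\tilde O(1)$ uniformly in $i$. By Lemma~\ref{l1}, in a fixed neighborhood of $\gamma_0$ the vector $m_i(\gamma)$ and its first and second derivatives are bounded by $\tilde O(1)$ times $B_i$, $B_i^2$ and $B_i^3$, respectively. Replacing $\tilde\gamma$ by $\gamma_n$ therefore changes $\hat\Gamma$ and $\hat\Omega$ by $\tilde O_p(n^{-1/2})$. Also,
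\begin{equation}\label{taylor}
\bar m(\tilde\gamma)=\bar m(\gamma_n)+\hat\Gamma(\tilde\gamma-\gamma_n)+\tilde O_p(n^{-1}).
\end{equation}

Evaluated at $\gamma_n$, the matrix $\hat\Omega$ has mean $\Omega_{(n)}$. It is an average over $i$ of terms with second moments $\tilde O(1)$, each independent of all but $\tilde O(1)$ others. So its standard deviation is $\tilde O(n^{-1/2})$. For the Jacobian, write
\[
\frac{\partial m_i(\gamma_n)}{\partial\gamma'}=\sum_{|j-i|\le K}\frac{\partial m_i}{\partial v_j}\Bigl(z_j+\sum_la_{jl}v_l\Bigr)'.
\]
For fixed offsets $j-i$ and $j-l$, the same argument bounds the standard deviation of the average over $i$ by $\bar a(j-l)\tilde O(n^{-1/2})$. The terms with $z_j$ are treated alike. Summing over the offsets, we obtain
\[
\hat\Gamma-\Gamma_{(n)}=\tilde O_p(n^{-1/2}),\qquad\hat\Omega-\Omega_{(n)}=\tilde O_p(n^{-1/2}).
\]
The matrix $(\Omega_{(n)}+K^{-1}I)^{-1}$ has spectral norm at most $K$. It follows that $\hat H-H_n=\tilde O_p(n^{-1/2})$, which proves (a).

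With probability tending to one, $\hat H\hat\Gamma=I$. Since $\sqrt n\,\bar m(\gamma_n)=\tilde O_p(1)$, equation \eqref{taylor} gives
\[
\sqrt n(\hat\gamma-\gamma_n)=-n^{-1/2}\sum_iH_nm_i(\gamma_n)+o_p(1).
\]
The leading term has variance $S_n$. Suppose that $S_n\to S$, and fix a vector $c$. If $c'Sc=0$, the corresponding linear combination tends to zero in probability. Otherwise Lemma~\ref{l3} applies with $\Delta=\tilde O(1)$ and gives a distance of order $\tilde O(n^{-1/2})$. The Cram\'er--Wold device proves (b). \qed

\subsection{Proof of Theorem~\ref{thm2}}\label{B2}

Let $R^*=\E\ell(\cB^{1/2}Z)$. By Theorem~\ref{thm1} and Anderson's inequality, the left side of \eqref{minimax} is at most $R^*$ for $\hat\gamma$. It remains to prove \eqref{minimax}.

Fix arrays $F_n^0$ with $L_n(F_n^0)\to L$, and a metric for weak convergence. We prove the following claim.

\medskip\noindent\emph{For each $\delta>0$ there are infinitely many $n$ for which some $(\gamma,F)$ satisfies $|\gamma-\gamma_0|\le\delta$, $\mathrm{dist}(L_n(F),L)\le\delta$ and $\E_{\gamma,F}\,\ell(\sqrt n(T_n-\gamma))\ge R^*-4\delta$.}

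\medskip\noindent To deduce \eqref{minimax}, apply the claim with $\delta=1,1/2,\dots$ at increasing sample sizes, and use $(\gamma_0,F_n^0)$ at all other sample sizes.

After Step 1 we choose, in this order, a smoothing level $s$, a cube side $b$, a partition of $\cD$, functions $\nu_\tau$ and a weight $\omega$. Then $n\to\infty$. Constants $C$ may depend on the choices in Step 1, but not on the later ones.

\medskip\noindent\textbf{Step 1: A Gaussian benchmark.}
Consider estimating $\cB^{1/2}u$ from one draw of $N(u,(1+\epsilon)^{-1}I)$. Under the prior $N(0,\epsilon^{-1}I)$, Anderson's inequality shows that the Bayes risk is $\E\ell((1+2\epsilon)^{-1/2}\cB^{1/2}Z)$. This tends to $R^*$ as $\epsilon\to0$. Rounding $u$ to a large and fine finite grid changes the average risk by an arbitrarily small amount, uniformly over all rules, because $\ell$ is bounded and uniformly continuous. So we can fix $\epsilon>0$ and a prior $\pi$ on a finite set $\mathcal U$ whose Bayes risk is at least $R^*-\delta$.

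We also fix $r$, $\delta'>0$ and finitely many continuous functions $\phi$ of $(d,(F_j)_{|j|\le r})$ with the following property. If $|\int\phi\,dL'-\int\phi\,dL|<\delta'$ for all of them, then $\mathrm{dist}(L',L)\le\delta$.

Take $s$ small enough that, for every $F\in\cF$ with $\int|x|^{4+\varrho}dF\le\kappa'$, the distribution $F^s$ satisfies all inequalities defining $\cF_s$ strictly. Let $f_*$ be the density of one such $F^s$.

\medskip\noindent\textbf{Step 2: Cubes and types.}
Let $Q=\{0,\dots,b-1\}^q$. Let $\{\chi_c\}$ be a finite continuous partition of unity on $\cD$, and call the largest diameter of a support its mesh. A \emph{type} $\tau$ consists of a nonempty set $Q_\tau\subset Q$ and an index $c_j$ for each $j\in Q_\tau$. For $x\in\Z^q$, put
\[
\chi_\tau(x)=1\{(D_n-x)\cap Q=Q_\tau\}\prod_{j\in Q_\tau}\chi_{c_j}(d_{n,x+j}).
\]
These weights sum to one over $\tau$ whenever the cube $x+Q$ contains a unit. Pass to a subsequence along which, for every $\tau$,
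\begin{equation}\label{types}
\frac1{nb^q}\sum_x\chi_\tau(x)\,\delta_{(F^0_{n,x+j})_{j\in Q_\tau}}\longrightarrow\alpha_\tau\Pi_\tau
\end{equation}
weakly, where $\Pi_\tau$ is a probability measure. Discard the types with $\alpha_\tau=0$. Every unit lies in $b^q$ cubes, so
\begin{equation}\label{marg}
\sum_\tau\alpha_\tau\sum_{j\in Q_\tau}\Pi_\tau(F_j\in\cdot\,)=L(F_0\in\cdot\,),\qquad\sum_\tau\alpha_\tau|Q_\tau|=1.
\end{equation}
In particular, $\Pi_\tau$-almost surely each $F_j$ is absolutely continuous and $F_j^s\in\cF_s$.

For each type, fix a representative cube with $\chi_\tau(x)>0$, from any sample size. Let $A_\tau^h$ and $z_\tau^h$ be the restrictions of $A^h$ and $z^h$ to that cube, at $\gamma_0$. By Lemma~\ref{l1}, the restrictions $A_x^h$ and $z_x^h$ to any cube with $\chi_\tau(x)>0$ satisfy
\begin{equation}\label{eta}
\|A_x^h-A_\tau^h\|_F+|z_x^h-z_\tau^h|\le\eta|h|,
\end{equation}
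where, for fixed $b$, $\eta$ tends to zero with the mesh.

Next we select disjoint cubes with the right type frequencies. Take integers $b_n\to\infty$ with $b_n^q=o(n)$, and tile $\Z^q$ by boxes of side $b_n$ with a uniformly random translation. In each box, lay a grid of side $b$ with an independent uniform translation. Keep the grid cubes that lie inside the box and contain a unit. Independently give each kept cube $x+Q$ the type $\tau$ with probability $\chi_\tau(x)$.

Let $n_\tau$ be the number of kept cubes of type $\tau$. Any given cube lies inside a box with probability $1-o(1)$. So the conditional mean of $n_\tau$ given the boxes is $n\alpha_\tau+o_p(n)$. The boxes contribute independently, and each contributes at most its number of units. So the conditional variance is at most $nb_n^q=o(n^2)$. We may therefore fix a realization for each $n$ such that $n_\tau/n\to\alpha_\tau$ for all $\tau$.

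By \eqref{marg}, the selected cubes cover $n-o(n)$ units. For $r'<b/2$, call a unit $r'$-interior if all sites within distance $r'$ lie in its selected cube. The count that gave \eqref{marg} shows that the fraction of $r'$-interior units tends to $(1-2r'/b)^q$.

\medskip\noindent\textbf{Step 3: The information in the cubes.}
Let $p_\tau$ be the density of $\int\bigotimes_{j\in Q_\tau}F_j^s\,d\Pi_\tau$. By Lemma~\ref{l4} and convexity, $\int(1+|v|^2)|\nabla p_\tau|^2/p_\tau<\infty$. Hence
\[
\Lambda_\tau^h=-\dv\bigl[p_\tau(v)(A_\tau^hv+z_\tau^h)\bigr]/p_\tau
\]
belongs to $L^2(p_\tau)$ and has mean zero. Integration by parts gives, for $t\in\cT$,
\begin{equation}\label{parts}
\int t\Lambda_\tau^hp_\tau=\int\nabla t(v)'(A_\tau^hv+z_\tau^h)\,p_\tau(v)\,dv.
\end{equation}
Let $P_\tau$ be the projection on the closure of $\cT$ in $L^2(p_\tau)$, and let $\bar\varepsilon_s=\E\,\varepsilon_s(F_0)$. We show that, for $h=\cB^{1/2}u$,
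\begin{equation}\label{key}
\Bigl(\sum_\tau\alpha_\tau\int(P_\tau\Lambda_\tau^h)^2p_\tau\Bigr)^{1/2}\le\bigl(1+C\bar\varepsilon_s^{1/2}+C\eta/s\bigr)|u|.
\end{equation}

Take any $t_\tau\in\cT$ and put $\|t\|^2=\sum_\tau\alpha_\tau\int t_\tau^2p_\tau$. Let $\xi$ be a standard normal vector and $\tilde t_\tau(v)=\E_\xi\,t_\tau(v+s\xi)$. Then $\tilde t_\tau\in\cT$, because $\xi_j$ has mean zero and is independent of $\xi_{-j}$. Each $\chi_\tau(x)$ is a continuous function of the design seen from any unit of the cube. Collecting terms therefore gives an instrument $g$, independent of $n$, with
\begin{equation}\label{avg}
\sum_iv_ig_i=b^{-q}\sum_x\sum_\tau\chi_\tau(x)\,\tilde t_\tau(v_{x+Q_\tau}).
\end{equation}
The right side is an average over the $b^q$ residue classes of $x$ modulo $b$. Within a class the cubes are disjoint, so under $F_n^0$ the terms are independent with mean zero. Apply Jensen's inequality to the averages over classes, over $\tau$ and over $\xi$, and then use \eqref{types}. This gives
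\begin{equation}\label{e0}
\Omega(g,g)\le\|t\|^2.
\end{equation}

Now differentiate \eqref{avg} in the direction $h$ and take expectations under $F_n^0$. Errors outside a cube drop out, since they have mean zero and are independent of those inside. The term for $(x,\tau)$ thus contributes $\E[\nabla t_\tau(v+s\xi)'(A_x^hv+z_x^h)]$. By Gaussian integration by parts, replacing $(A_x^h,z_x^h)$ with $(A_\tau^h,z_\tau^h)$ changes this by
\[
s^{-1}\E\bigl[t_\tau(v+s\xi)\,\xi'\{(A_\tau^h-A_x^h)v+z_\tau^h-z_x^h\}\bigr].
\]
By \eqref{eta}, the change is at most $Cs^{-1}\eta|h|\,(\E\,t_\tau(v+s\xi)^2)^{1/2}$ in absolute value. Let $\E_\tau$ denote expectation when $(F_j)\sim\Pi_\tau$ and $v_j\sim F_j$ independently. Since $\sum_\tau\alpha_\tau\le1$, passing to the limit gives
\begin{equation}\label{e1}
\Bigl|h'\Gamma(g)-\sum_\tau\alpha_\tau\E_\tau\bigl[\nabla t_\tau(v+s\xi)'(A_\tau^hv+z_\tau^h)\bigr]\Bigr|\le Cs^{-1}\eta\,|h|\,\|t\|.
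\end{equation}

The expectation in \eqref{e1} differs from \eqref{parts} by $s\E_\tau[\nabla t_\tau(v+s\xi)'A_\tau^h\xi]$. To bound this term, condition on $(F_j)$ and put $e_i=\E(\xi_i\mid v_i+s\xi_i)$. The form of the functions in $\cT$ gives $\E\,\partial_j^2t_\tau(v+s\xi)=0$. Gaussian integration by parts then shows that
\begin{align*}
s\,\E[\nabla t_\tau(v+s\xi)'A_\tau^h\xi]&=s^2\sum_{i\ne j}A^h_{\tau,ij}\,\E\,\partial_i\partial_jt_\tau(v+s\xi)\\
&=\E\Bigl[t_\tau(v+s\xi)\sum_{i\ne j}A^h_{\tau,ij}\xi_i\xi_j\Bigr]=\E\Bigl[t_\tau(v+s\xi)\sum_{i\ne j}A^h_{\tau,ij}e_ie_j\Bigr].
\end{align*}
The $e_i$ are independent, with mean zero and variances $\varepsilon_s(F_i)\le1$. By Lemma~\ref{l1}, the last sum has second moment at most $C|h|^2\sum_i\varepsilon_s(F_i)$, with $C$ independent of $b$. By \eqref{marg} and the Cauchy--Schwarz inequality, the $\alpha_\tau$-weighted sum of these differences is at most $C\bar\varepsilon_s^{1/2}|h|\,\|t\|$.

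Combining this bound with \eqref{CS}, \eqref{e0} and \eqref{e1}, we find
\[
\sum_\tau\alpha_\tau\int t_\tau\Lambda_\tau^hp_\tau\le\bigl(1+C\bar\varepsilon_s^{1/2}+C\eta/s\bigr)|u|\,\|t\|.
\]
The supremum over $\|t\|\le1$ proves \eqref{key}. By Assumption~\ref{a5}, Lemma~\ref{l4} and dominated convergence, $\bar\varepsilon_s\to0$. We choose $s$, and later the mesh, so that the square of the factor in \eqref{key} is at most $1+\epsilon/2$.

\medskip\noindent\textbf{Step 4: A least favorable family.}
For $h=\cB^{1/2}u$, the function $(\Lambda_\tau^h-P_\tau\Lambda_\tau^h)p_\tau$ is linear in $u$ and satisfies the conditions of Lemma~\ref{l6}. Apply that lemma to each coordinate of $u$. We obtain a smooth, compactly supported, vector-valued $\nu_\tau$ with integral zero, such that $u'\nu_\tau$ approximates this function in $L^2(1/p_\tau)$ as closely as we wish, uniformly over $|u|\le1$.

Let $\zeta\in C_c^\infty$ satisfy $\int x\zeta=0$. For small $c>0$, the density $(f_*+c\zeta)/(1+c\int\zeta)$ belongs to $\cF_s$. So $\zeta$ is a linear combination of two densities in $\cF_s$. Each coordinate of $\nu_\tau$ is therefore a linear combination, with coefficients summing to zero, of finitely many product densities with factors in $\cF_s$. Let $\bar f_\tau$ be the average of all these product densities, and define
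\begin{equation}\label{family}
p_{\tau,\theta}=(1-\omega)(p_\tau+\theta'\nu_\tau)+\omega\bar f_\tau,\qquad\theta\in\R^{k+2}.
\end{equation}
For fixed $\omega\in(0,1)$ and small $\theta$, this is a mixture of product laws with factors in $\cF_s$. It gives weight $1-\omega$ to the mixture $p_\tau$, and total weight $\omega$ to the finitely many additional laws.

Consider an observation $y\in\R^{Q_\tau}$ defined by
\begin{equation}\label{aux}
y+A_\tau^hy+z_\tau^h=v,\qquad v\sim p_{\tau,\theta},\qquad h=\cB^{1/2}\theta.
\end{equation}
Its density is $\det(I+A_\tau^h)\,p_{\tau,\theta}(y+A_\tau^hy+z_\tau^h)$. At $\theta=0$, the derivative of this density in the direction $u$ is
\[
(1-\omega)(u'\nu_\tau-\Lambda_\tau^hp_\tau)+\omega\dv\bigl[\bar f_\tau(y)(A_\tau^hy+z_\tau^h)\bigr],\qquad h=\cB^{1/2}u.
\]
The function $(x_1,x_2)\mapsto x_1^2/x_2$ is convex for $x_2>0$. So the Fisher information $J_\tau$ at zero satisfies
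\[
u'J_\tau u\le\int\frac{(u'\nu_\tau-\Lambda_\tau^hp_\tau)^2}{p_\tau}+\omega\int\frac{\bigl(\dv[\bar f_\tau(y)(A_\tau^hy+z_\tau^h)]\bigr)^2}{\bar f_\tau}.
\]
The first integral is as close as we wish to $\int(P_\tau\Lambda_\tau^h)^2p_\tau$. The second is finite and does not depend on $\omega$. By \eqref{key}, we can choose the $\nu_\tau$ and then $\omega$ so that
\begin{equation}\label{J}
J=\sum_\tau\alpha_\tau J_\tau\le(1+\epsilon)I.
\end{equation}

The density of $y$ is positive and continuously differentiable in $\theta$ near zero. Its Fisher information is finite and continuous there. To see this, change variables to $v$ and use dominated convergence: $p_{\tau,\theta}$ does not depend on $\theta$ outside a compact set, and $\int(1+|v|^2)|\nabla p_{\tau,0}|^2/p_{\tau,0}<\infty$. These properties imply local asymptotic normality for independent draws (van der Vaart, 1998, Lemma 7.6 and Theorem 7.2).

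Define the \emph{auxiliary experiment} as follows. For $u\in\mathcal U$, each selected cube independently follows \eqref{aux} for its type, with $\theta=u/\sqrt n$. Each remaining unit has $y_i=v_i\sim f_*$. Under $u=0$, the likelihood ratios converge jointly in distribution to $\exp(u'\Delta-u'Ju/2)$, where $\Delta\sim N(0,J)$. The Bayes risk under $\pi$ is the expectation under $u=0$ of
\[
\Psi(x)=\inf_{a}\sum_{u\in\mathcal U}\pi(u)\,x_u\,\ell(a-\cB^{1/2}u),
\]
evaluated at the vector $x$ of likelihood ratios. The function $\Psi$ is continuous and nonnegative. So the lower limit of the Bayes risks is at least the Bayes risk for one draw of $N(Ju,J)$. By \eqref{J}, such a draw can be generated from the draw in Step 1: multiply by $J$ and add independent $N(0,J-J^2/(1+\epsilon))$ noise. Hence the auxiliary Bayes risk is at least $R^*-2\delta$ for large $n$.

\medskip\noindent\textbf{Step 5: Comparison with the spatial model.}
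We now place a prior on \eqref{model}. Draw $u\sim\pi$ and set $\gamma=\gamma_0+h/\sqrt n$, with $h=\cB^{1/2}u$. Independently in each selected cube, draw the distributions $(F_i)$ from the mixing measure of $p_{\tau,u/\sqrt n}$. Give the remaining units the density $f_*$. Almost every resulting array satisfies Assumption~\ref{a2}, and its entries lie in $\cF_s$.

Observing $Y$ is equivalent to observing $y=V(\gamma_0)$. By Lemma~\ref{l1}, $y$ solves $Ry+c=V$, where
\[
\|R-I-A^h/\sqrt n\|_F+|c-z^h/\sqrt n|=O(n^{-1/2}).
\]
In the auxiliary experiment, $V$ has the same distribution and $y$ solves $\tilde Ry+\tilde c=V$. Here $\tilde R$ is block diagonal. On the selected cubes, $\tilde R$ and $\tilde c$ equal $I+A_\tau^h/\sqrt n$ and $z_\tau^h/\sqrt n$. Elsewhere they equal the identity and zero.

Take $r'=\lfloor\sqrt b\rfloor$. Within the selected cubes we use \eqref{eta}. Every other entry $(i,j)$ either has $|i-j|>r'$ or lies in the row of a unit that is not $r'$-interior. Therefore
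\[
\limsup_n\bigl(\|R-\tilde R\|_F^2+|c-\tilde c|^2\bigr)\le C\Bigl(\eta^2+\sum_{|j|>r'}\bar a(j)^2+r'/b\Bigr).
\]
Condition on $u$ and on the array. The total variation distance between the two laws of $y$ equals that between the laws of $V$ and $(I+G)V+\mu$, where $G=(\tilde R-R)R^{-1}$ and $\mu=\tilde c-c-Gc$. For large $n$, the spectral norm of $R^{-1}$ is at most two and $|c|\le C$. Given $s$, choose $b$ large and then the mesh small. By Lemma~\ref{l5}, the distance is then at most $\delta$ for large $n$, uniformly over $u$ and the array. Mixing preserves this bound. So the average risk of $T_n$ under our prior is at least $R^*-3\delta$ for large $n$.

\medskip\noindent\textbf{Step 6: The prior nearly preserves the profile.}
Fix $u\in\mathcal U$ and one of the functions $\phi$ from Step 1. Units that are not $r$-interior contribute at most $Cr/b+o(1)$ to $\int\phi\,dL_n(F)$. The other units contribute $n^{-1}$ times a sum of independent bounded terms, one for each selected cube. This contribution differs from its mean by $o_p(1)$.

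In the mean, replace the mixing measure of \eqref{family} by that of $p_\tau$, each $F_j^s$ by $F_j$, and each design by the corresponding design in the representative cube. By the uniform continuity of $\phi$, the total error tends to zero with $\omega$, $s$ and the mesh, uniformly in $b$. The resulting expression converges to
\[
\sum_\tau\alpha_\tau\sum_{j}\int\phi\bigl(d_{\tau j},(F_{j+l})_{|l|\le r}\bigr)\,d\Pi_\tau,
\]
where $j$ runs over the $r$-interior positions in $Q_\tau$, and $d_{\tau j}$ is the representative design seen from $j$.

By \eqref{types}, and up to another error that vanishes with the mesh, this is the limit of $(nb^q)^{-1}$ times the sum of $\phi$ over all $r$-interior positions of all cubes $x+Q$, under the array $F_n^0$. Each unit appears $(b-2r)^q$ times in that sum, so the limit is $(1-2r/b)^q\int\phi\,dL$.

Thus, for $s$, $1/b$, the mesh and $\omega$ small enough, the prior probability that $\mathrm{dist}(L_n(F),L)\le\delta$ tends to one. These requirements are compatible with the order of choices above. Since $\ell\le1$, Step 5 shows that some $(\gamma,F)$ with this property has risk at least $R^*-4\delta$, for all large $n$ in the subsequence. Finally, $|\gamma-\gamma_0|=O(n^{-1/2})$. This proves the claim. \qed

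\subsection{Proof of Theorem~\ref{thm3}}\label{B3}

Fix $h$. In this proof and the next, we abbreviate $h'z_i$, $h'a_{ij}$ and $h'\Gamma$ to $z_i$, $a_{ij}$ and $\Gamma$. By \eqref{shift} and the Cauchy--Schwarz inequality, instruments of range $r$ satisfy
\begin{equation}\label{L2}
\Omega(g,g)\le C(2r+1)^q\,\E g^2.
\end{equation}
They are dense in the space $\mathcal H_r$ of square integrable functions of $(d,(v_j)_{0<|j|\le r})$. So \eqref{Om} defines a continuous nonnegative form on $\mathcal H_r$.

Given $d$, the errors are independent with $v_j\sim\bar F_j$. By \eqref{shift}, $\bar F_j$ is the translate of $\bar F_0$. Let $\bar f_j$ be its density and $\psi_j=-(\bar f_j'/\bar f_j)(v_j)$. For every instrument $g$,
\begin{equation}\label{psi}
\E(\psi_j\mid d)=0,\qquad\E(v_j\psi_j\mid d)=1,\qquad\E(\partial g/\partial v_j\mid d)=\E(g\psi_j\mid d).
\end{equation}
Given $d$, the variance $\sigma_0^2$ is independent of $v_{-0}$. So for $g$ of range $r$, equation \eqref{Gam} becomes
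\[
\Gamma(g)=\E\Bigl[g\Bigl(z_0+\sum_{0<|j|\le r}(a_{0j}v_j+\bar\sigma_0^2a_{j0}\psi_j)\Bigr)\Bigr].
\]
This also extends continuously to $\mathcal H_r$. Define
\[
g^r=z_0/\bar\sigma_0^2+\sum_{0<|j|\le r}a_{j0}\psi_j\in\mathcal H_r.
\]
In $\Omega(g,g^r)$, the term $j=0$ is $\E[\bar\sigma_0^2gg^r]$. For $0<|j|\le r$, the only part of $g_j^r$ that involves $v_0$ is $a_{0j}\psi_0$. Integrating over $v_0$ shows that the $j$th term is $\E[g\,a_{0j}v_j]$. Hence $\Omega(g,g^r)=\Gamma(g)$ on $\mathcal H_r$, and
\begin{equation}\label{square}
2\Gamma(g)-\Omega(g,g)=\Gamma(g^r)-\Omega(g-g^r,g-g^r).
\end{equation}
The supremum over instruments of range $r$ is therefore
\[
\Gamma(g^r)=\E\Bigl[z_0^2/\bar\sigma_0^2+\sum_{0<|j|\le r}(\bar\sigma_0^2\bar I_ja_{j0}^2+a_{j0}a_{0j})\Bigr].
\]
Letting $r\to\infty$ gives \eqref{closed}. The matrix there is symmetric by \eqref{shift}.

For affine $g$, the identities \eqref{psi} also hold with $v_j/\bar\sigma_j^2$ in place of $\psi_j$, and the resulting $g^r$ is affine. The same argument gives $\cI_{LQ}$, with $\bar\sigma_j^{-2}$ in place of $\bar I_j$. \qed

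\subsection{Proof of Theorem~\ref{thm4}}\label{B4}

Append the variances $(\sigma_j)$ to the design. The preceding proof then applies with $\psi_j=v_j/\sigma_j^2$ and
\[
g^r=z_0/\sigma_0^2+\sum_{0<|j|\le r}a_{j0}v_j/\sigma_j^2.
\]
It gives $\Gamma(g^r)\to h'\cI_Oh$, which also verifies the description of $\cI_O$ in Section~\ref{sec5}. Applying \eqref{square} to the original instruments, which do not depend on the variances, we obtain
\begin{equation}\label{gap}
h'\cI_Oh-\cI(h)=\inf_g\lim_{r\to\infty}\Omega(g-g^r,g-g^r).
\end{equation}

Call a function \emph{even} if it does not depend on the signs of the $v_j$. For a function $f$ of finite range, let $f^e$ be its average over these signs. The signs are independent and symmetric given everything else. For $j\ne0$, changing the sign of $v_j$ shows that the $j$th term of $\Omega(f^e,\tilde f)$ vanishes for every $\tilde f$. It follows that $\Omega(f^e,f-f^e)=0$, and so
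\[
\Omega(f,f)\ge\Omega(f^e,f^e)=\E[\sigma_0^2(f^e)^2].
\]
For $f=g-g^r$ we have $f^e=g^e-z_0/\sigma_0^2$. Conditioning on $(d,v_{-0})$ gives
\[
\E[\sigma_0^2(f^e)^2]=\E\bigl[\check\sigma_0^2(g^e-z_0/\check\sigma_0^2)^2\bigr]+\E\bigl[z_0^2(\sigma_0^{-2}-\check\sigma_0^{-2})\bigr].
\]
With \eqref{gap}, this proves the first inequality. The conditional Jensen inequality proves the second.

Every even square integrable function of $(d,v_{-0})$ is an $L^2$ limit of even instruments, since we can approximate it by instruments and average over the signs. If $h_\lambda=h_\rho=0$, then $g^r$ is even. Letting even instruments tend to the even function $z_0/\check\sigma_0^2$ then gives equality in the first inequality.

Suppose that $\cI=\cI_O$ and that the vector $z_0$ is almost surely nonzero. Sum the inequalities over a basis of directions $h$. Equality must then hold in the conditional Jensen inequality, so $\check\sigma_0=\sigma_0$ almost surely.

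Conversely, suppose that $\check\sigma_0=\sigma_0$ almost surely. By \eqref{shift}, each $\sigma_j$ with $j\in D$ is almost surely a function of $(d,v)$. Given $d$, the variances and $v_{-0}$, the distribution of $v_0$ is equivalent to Lebesgue measure. By Fubini's theorem, we may replace $v_0$ by a suitable constant in that function. So $\sigma_j$ is a function of $(d,v_{-0})$. Averaging over the signs, we find uniformly bounded even instruments $\varphi_j$ that approximate $1\{j\in D\}\sigma_j^{-2}$ in $L^2$.

For a bounded even $\varphi$ of finite range, which may depend on the variances, the symmetry of the signs gives
\[
\Omega(\varphi,\varphi)=\E[v_0^2\varphi^2],\qquad\Omega(v_j\varphi,v_j\varphi)=\E[v_0^2v_j^2\varphi^2]\quad(j\ne0).
\]
Neither expression involves the range of $\varphi$. For fixed $r$, the function $z_0\varphi_0+\sum_{0<|j|\le r}a_{j0}v_j\varphi_j$ therefore approximates $g^r$ in the seminorm $\Omega^{1/2}$. By \eqref{L2}, this function is itself a limit of instruments in that seminorm. The same identities give
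\[
\sup_{r'>r}\Omega(g^{r'}-g^r,g^{r'}-g^r)^{1/2}\le C\sum_{|j|>r}\bar a(j)\longrightarrow0.
\]
Hence the right side of \eqref{gap} is zero for every $h$. \qed

\end{document}
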